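\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Worst-Case Scaling Laws for Molecular Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scaling laws of Eckford and Chae for molecular communication are stated under two assumptions on the propagation delay: it is nonnegative, and it is at most $n_0$ slots with probability at least $c$. We determine how much capacity these assumptions guarantee at high load. For $m$ molecules, $t$ slots and fixed $c\in(0,1)$, let $L=\log(mn_0/t)$. As $L$ and $t/n_0$ tend to infinity, at any relative speed, the infimum of the capacity over all such delay distributions is $(1+o(1))\frac{tL}{\pi}\arctan\frac{L}{2\pi n_0}$ nats. We also consider one fixed delay distribution in a fixed window of continuous time. If a molecule can arrive within the window, then the capacity grows faster than $\log^2 m$. Moreover, for a positive nondecreasing function $g$, some such distribution has capacity $O(g(m))$ if and only if $\sum_k k/g(2^k)<\infty$.
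\end{abstract}

\section{Introduction}

A molecular transmitter chooses when to release identical molecules. Each molecule reaches the receiver after an independent random delay, and the receiver cannot match arrivals to releases. The delay distribution depends on geometry, flow and chemistry, so capacity bounds that hold for every distribution are of particular interest. Eckford and Chae \cite{EC} gave such bounds for $m$ molecules and $t$ time slots: capacity is $\Theta(\log t)$ for fixed $m$, $\Theta(\log m)$ for fixed $t$, and linear when $m$ and $t$ are proportional. They assume only that the delay is causal and that it is at most $n_0$ with probability at least $c$. Their constants depend on the distribution and are not optimized. This leaves a question: what is the best lower bound that can be deduced from these two assumptions?

Other work describes particular distributions or particular channel matrices. In continuous time, unlimited molecules give infinite capacity \cite{Eck07}. Rose and Mian \cite{RM} bounded the capacity for delays of finite mean, with explicit results for exponential delays. Farsad {\em et al.} \cite{FMEG} obtained polylogarithmic lower bounds for L\'evy delays with a controlled particle lifetime. The slotted model is a relative of the noisy permutation channel, whose coefficient of $\log m$ is determined by the rank of the matrix when that matrix is fixed and strictly positive \cite{Mak,TP}. For growing alphabets, Gerzon {\em et al.} \cite{GSW} proved a log-determinant lower bound for well-conditioned matrices. These results do not settle the question, because the worst delay distributions give matrices whose useful rank depends on the number of molecules. We know of no earlier determination of the worst case.

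We give two answers. The first is in the model of \cite{EC}. Fix $c\in(0,1)$ and let $L=\log(mn_0/t)$, the logarithm of the number of molecules available per $n_0$ slots. Theorem~\ref{thm:arctan} shows that, as $L\to\infty$ and $t/n_0\to\infty$, the infimum of the capacity over all admissible delay distributions is asymptotic to
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{tL}{\pi}\arctan\frac{L}{2\pi n_0}.
\end{equation}
This is about $tL/2$ when $n_0\ll L$, and about $tL^2/(2\pi^2n_0)$ when $n_0\gg L$. It does not depend on $c$. We construct distributions that attain (\ref{eq:Gamma}) asymptotically, so in this limit no lower bound in terms of $m,t,n_0,c$ can improve on its leading term.

These distributions vary with $m$, $t$ and $n_0$. Our second answer concerns a single distribution, in a fixed window with the slots removed. Assuming only that arrival within the window is possible, Theorem~\ref{thm:series} characterizes how slowly capacity can grow with $m$. In particular, the distribution-free bound $\Omega(\log m)$ becomes $\Omega(\log^2m)$, and no larger order holds for every distribution.

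Both answers rest on the classical principle that a causal filter cannot strongly attenuate high frequencies without delaying its input \cite{PW,Bode}. The main additional tasks are to apply this principle to a finite session with an arbitrary delay tail, to realize the extremal filter by a probability distribution, and to prove a matching converse for the signal-dependent counting noise.

Section~\ref{sec:model} gives the model and two general bounds. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:continuous} treats continuous time. The lower bounds are proved in the appendix.

\section{Model and notation}
\label{sec:model}

Logarithms are natural, $*$ is convolution, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. For a sequence $f$ we write $\hat f(\theta)=\sum_nf(n)e^{-in\theta}$, and likewise for the Fourier transform of a function. For a vector $\lambda$, the law of independent Poisson variables with means $\lambda(n)$ is $\Poi(\lambda)$.

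\subsection{Molecular communication model}

The discrete-time model is that of \cite{EC}, with slots numbered $0,\ldots,t-1$. The transmitter releases $X_n$ molecules in slot $n$, where $\sum_nX_n\le m$. Each molecule is delayed by an independent copy of a random variable $N$ with distribution $p$. The receiver observes the numbers $Y_0,\ldots,Y_{t-1}$ of arrivals in the slots. As in \cite{EC}, capacity is the largest mutual information in one session,
\[
C_p(m,t)=\max I(X^t;Y^t),
\]
and $p$ is known at both ends. For a positive integer $n_0$ and $c\in(0,1)$, we call $p$ {\em admissible} if
\begin{itemize}
\item $N$ takes values in $\{0,1,2,\ldots\}$; and
\item $\Pr(N\le n_0)\ge c$.
\end{itemize}
Let $C_*(m,t)$ be the infimum of $C_p(m,t)$ over admissible $p$.

In the continuous-time model, $N$ is a nonnegative real random variable, which need not have a density. At most $m$ molecules are released at arbitrary times in $[0,T)$, and the receiver observes the multiset of arrival times in $[0,T)$. The supremum of the mutual information is $\bar C_N(m,T)$.

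In either model, a lost molecule can be represented by a delay longer than the session. We write
\[
\varphi(s)=E[e^{-sN}],\qquad \re s>0 .
\]
By causality, $\varphi$ is analytic and $|\varphi|\le1$.

\subsection{Scaling notation}

We use $O$, $\Omega$, $\Theta$ and $o$ in the usual way, and $f\sim g$ means $f/g\to1$. In discrete time, $c$ is fixed and limits are taken along an arbitrary sequence of positive integer triples $(m,t,n_0)$ such that
\begin{equation}\label{eq:limit}
L=\log\frac{mn_0}{t}\to\infty,\qquad \frac{t}{n_0}\to\infty .
\end{equation}
Asymptotic statements are understood to hold for all sufficiently late terms of the sequence.

For $v>0$, the Poisson kernel of the unit disc at the point $e^{-v}$ is
$P_v(\theta)=(1-e^{-2v})/(2\pi|1-e^{-v+i\theta}|^2)$.
It is a probability density on $[-\pi,\pi]$ that decreases with $|\theta|$, and
\begin{equation}\label{eq:Psi}
\Psi(v,w):=\int_{w<|\theta|\le\pi}P_v(\theta)\,d\theta
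=\frac2\pi\arctan\Big(\tanh\frac v2\,\cot\frac w2\Big).
\end{equation}

\subsection{Two general bounds}

The first bound has the log-spectral form familiar from Gaussian channels with intersymbol interference \cite{SOW}. The damping parameter $y$ makes it valid for a finite session, whatever the tail of the delay.

\begin{lemma}\label{lem:spectral}
Let $N\ge0$. Let $1\le\ell\le t$ and $K\ge2$ be integers with $(K-1)t\le m$. Put $\rho=(K+1)/6$, and let $y>0$ satisfy $\rho e^{-2y\ell}\le1$. Then
\[
\bar C_N(m,t)\ge\frac{t-\ell}{4\pi}\int_{-\pi}^{\pi}\log\big(1+\rho|\varphi(y+i\theta)|^2\big)\,d\theta-t\log(15+3y).
\]
If $N$ is integer valued, then $C_p(m,t)$ satisfies the same bound.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:spectral}.
\end{IEEEproof}

The second bound compares the output with a product distribution and then covers the possible means. This strategy is used for permutation channels in \cite{TP,HNW}, and the covering step is standard \cite{YB}.

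\begin{lemma}\label{lem:cover}
Suppose that the output consists of the arrival counts in $t$ consecutive slots, and that the molecules are independent given the input. Suppose that a molecule that has not yet arrived has conditional probability at most $\gamma<1$ of arriving in the next slot. Let $\mathcal N$ be a finite set of positive vectors such that, for every input, the vector $\lambda$ of mean counts satisfies
\[
\chi(\lambda,\lambda'):=\sum_n\frac{(\lambda(n)-\lambda'(n))^2}{\lambda'(n)}\le\mathcal E
\]
for some $\lambda'\in\mathcal N$. Then every input distribution gives mutual information at most
\[
\log|\mathcal N|+\mathcal E+\frac{t\gamma}{1-\gamma}.
\]
\end{lemma}
\begin{IEEEproof}
We use \cite[Theorem 1]{KHJ}: a sum of independent Bernoulli$(\gamma_j)$ variables with mean $Z$ has divergence at most $Z^{-1}\sum_j\gamma_j^3/(1-\gamma_j)$ from $\Poi(Z)$. Also, the log-likelihood ratio of two Poisson laws is affine. Hence any law $P$ on the nonnegative integers with mean $Z$ satisfies
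\begin{equation}\label{eq:pyth}
D(P\|\Poi(z))=D(P\|\Poi(Z))+Z\log\frac Zz-Z+z\le D(P\|\Poi(Z))+\frac{(Z-z)^2}{z}.
\end{equation}

Fix an input and a slot $n$ with $\lambda(n)>0$; other slots contribute nothing. Condition on which molecules arrived in each earlier slot. Then $Y_n$ is a sum of independent Bernoulli$(\gamma_j)$ variables, with $\gamma_j\le\gamma$, over the molecules that remain. Its conditional mean is $Z=\sum_j\gamma_j\mathbf 1\{j\text{ remains}\}$. By independence, $E[Z]=\lambda(n)$ and $\mathrm{Var}\,Z\le\gamma\lambda(n)$. The chain rule, convexity of divergence and (\ref{eq:pyth}) give
\[
D(P_{Y^t}\|\Poi(\lambda))\le t\Big(\frac{\gamma^2}{1-\gamma}+\gamma\Big)=\frac{t\gamma}{1-\gamma}.
\]
By the vector form of (\ref{eq:pyth}), replacing $\lambda$ with $\lambda'$ adds at most $\chi(\lambda,\lambda')$. Replacing $\Poi(\lambda')$ with the uniform mixture $Q$ of these laws over $\mathcal N$ adds at most $\log|\mathcal N|$. Finally, mutual information is at most the supremum of $D(P_{Y^t}\|Q)$ over inputs.
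\end{IEEEproof}

\section{Scaling in discrete time}
\label{sec:discrete}

\subsection{Overview of the result}

Formula (\ref{eq:Gamma}) has a simple interpretation. The ratio of signal amplitude to counting noise is about $e^{L/2}$. A frequency that passes through the medium therefore carries $L/2$ nats per real dimension, while a frequency attenuated by $e^{-L/2}$ carries almost nothing. A causal filter that attenuates all frequencies $|\theta|>W$ by this factor has delay at least about $(L/2\pi)\cot(W/2)$. Setting this delay equal to $n_0$ determines $W$, and the remaining $tW/\pi$ dimensions carry $\Gamma$ nats.

Lemma~\ref{lem:lower} shows that no admissible distribution does more harm than this filter. The filter itself has a signed impulse response. Lemmas~\ref{lem:filter} and~\ref{lem:upper} turn it into a delay distribution and bound the resulting capacity.

\subsection{A lower bound for every distribution}

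\begin{lemma}\label{lem:lower}
In the limit (\ref{eq:limit}), $C_*(m,t)\ge(1-o(1))\Gamma$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:lower}.
\end{IEEEproof}

\subsection{A distribution that meets the bound}

The main case is $n_0\ge aL$ for some constant $a>0$. In this case, implied constants may depend on $a$ and $c$, and we set
\[
\eta=\min(L,t/n_0)^{-1/10},\qquad k=\big(\tfrac12+\eta^{1/3}\big)L,\qquad d=(1-2\eta)n_0,\qquad W=2\arctan\frac{k}{\pi d}.
\]
Then $\eta\to0$, both $L$ and $t/n_0$ are at least $\eta^{-10}$, and
\begin{equation}\label{eq:W}
W=\Theta(L/n_0),\qquad \pi-W=\Omega(1),\qquad \frac{tWL}{2\pi}\sim\Gamma .
\end{equation}

\begin{lemma}\label{lem:filter}
In the limit (\ref{eq:limit}) with $n_0\ge aL$, there is a real sequence $h$ supported on $\{0,\ldots,R\}$, with $R=O(n_0/\eta)$ and $\sum_nh(n)=1$, such that
\begin{enumerate}
\item[(i)] $h(n)\ge0$ for $n\le d$;
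\item[(ii)] $\sum_{n>d}|h(n)|\le\exp(-\Omega(\eta^{-7}))$;
\item[(iii)] $|\hat h(\theta)|\le\exp(-(\frac12+2\eta)L)$ for $(1+\sqrt\eta)W\le|\theta|\le\pi$.
\end{enumerate}
In particular, $\sum_n|h(n)|\le2$.
\end{lemma}
\begin{IEEEproof}
For $|z|<1$, define
\[
\psi(z)=1-\frac W\pi-\frac2\pi\sum_{n\ge1}\frac{\sin nW}{n}z^n,\qquad
\Phi(z)=e^{-k\psi(z)}=\sum_{n\ge0}g_nz^n .
\]
The real part of $\psi$ is the Poisson integral of the indicator of $\{|\theta|>W\}$. Thus $\Phi$ is the minimum-phase filter with gain $1$ on $|\theta|<W$ and gain $e^{-k}$ elsewhere.

We first show that $g_n$ is positive up to time $d$. Summing the series for $\psi'$, and using $d=(k/\pi)\cot(W/2)$, gives
\[
(1-2z\cos W+z^2)\Phi'(z)=2d(1-\cos W)\Phi(z).
\]
Put $u_n=ng_n$. Comparing coefficients gives $u_0=0$, $u_1=2d(1-\cos W)g_0>0$, and a recurrence of Meixner--Pollaczek type:
\[
u_{n+1}-2u_n+u_{n-1}=2(1-\cos W)(d-n)g_n,\qquad n\ge1 .
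\]
By induction, $u_{n+1}>u_n$ and $g_n>0$ for $0\le n\le d$.

Next we damp the later coefficients. Let $r=e^{-\eta W}$. By Parseval's identity and $g_0\ge e^{-k}$,
\[
\sum_{n\ge1}g_n^2=\frac W\pi+\Big(1-\frac W\pi\Big)e^{-2k}-g_0^2\le\frac W\pi .
\]
Hence, for $x>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\sum_{n>x}|g_n|r^n\le\Big(\frac{W}{\pi(1-r^2)}\Big)^{1/2}r^x=O(\eta^{-1/2})\,r^x .
\end{equation}
Let $\xi=(\eta W/2)\cot(W/2)$, which is $\Theta(\eta)$ by (\ref{eq:W}). Since $\arctan\xi\le\xi-\xi^3/6$ for $0\le\xi\le1$,
\[
k\psi(r)=k\Psi(\eta W,W)\le\frac{2k}{\pi}\arctan\xi\le d\eta W-\Omega(\eta^3L).
\]
Therefore
\begin{equation}\label{eq:Phir}
\Phi(r)\ge r^d\exp(\Omega(\eta^{-7})).
\end{equation}

Take $R=\lceil d+k/(\eta W)\rceil$, so that $r^R\le r^de^{-k}$. For $0\le n\le R$, let $h(n)=g_nr^n/Z$, where $Z=\sum_{n\le R}g_nr^n$. By (\ref{eq:tail}) and (\ref{eq:Phir}), $Z\sim\Phi(r)$, and (i) and (ii) follow.

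For $\theta$ as in (iii), the arc $[-W,W]$ is at angular distance at least $\sqrt\eta\,W$ from $\theta$. Thus
\[
\re\psi(re^{-i\theta})\ge1-\Psi(\eta W,\sqrt\eta\,W)\ge1-\sqrt\eta .
\]
Since $Z\ge r^d=e^{-O(\eta L)}$, we obtain
\[
|\hat h(\theta)|\le Z^{-1}\big(e^{-k(1-\sqrt\eta)}+O(\eta^{-1/2})e^{-k}\big)\le e^{-k+O(\sqrt\eta L)} .
\]
This implies (iii), because $\sqrt\eta=o(\eta^{1/3})$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
In the limit (\ref{eq:limit}), $C_*(m,t)\le(1+o(1))\Gamma$.
\end{lemma}
\begin{IEEEproof}
By passing to subsequences, it suffices to treat the cases $n_0/L\to0$ and $n_0\ge aL$.

If $n_0/L\to0$, then $\Gamma\sim tL/2$. Let $N=0$ with probability $c$, and $N=t$ otherwise. Apply Lemma~\ref{lem:cover} with $\gamma=c$ and $\lambda'(n)=(j_n+1)^2$, where $j_n=\lfloor\sqrt{\lambda(n)}\rfloor$. Then $\chi(\lambda,\lambda')\le4t$. Since $\sum_nj_n\le\sqrt{mt}$, there are at most $(e(1+\sqrt{m/t}))^t$ such vectors. The capacity is therefore at most $tL/2+O(t)$, as required.

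From now on, $n_0\ge aL$.

{\em Step 1: the distribution.}
Let $J=\lceil L\rceil$ and $b=1+\lfloor\eta n_0/J\rfloor$. Let $\beta$ be the law of the sum of $J$ independent variables uniform on $\{0,\ldots,b-1\}$. It is supported in $[0,\eta n_0]$. Each summand has transform bounded by $\pi/(b|\theta|)$ for $|\theta|\le\pi$, so
\begin{equation}\label{eq:beta}
|\hat\beta(\theta)|\le\min\{1,(W_1/|\theta|)^J\},\qquad W_1:=\frac{\pi J}{\eta n_0}=\Theta(W/\eta).
\end{equation}
Let $G_x(n)=(1-e^{-1/x})e^{-n/x}$, $n\ge0$, be the geometric distribution of scale $x$. With $h$ from Lemma~\ref{lem:filter}, define
\[
q=\frac{1+c}{2}\,G_{\eta^2n_0}+\frac{1-c}{2}\,G_t,\qquad p=h*q*\beta .
\]

We check that $p$ is admissible. Clearly $\sum_np(n)=1$. For $n\le d$, property (i) gives $(h*q)(n)\ge0$. The sequence $q$ is nonincreasing on $n\ge0$, and $q(n-j)\le e^{j/(\eta^2n_0)}q(n)$ for $n,j\ge0$. Thus, for $n>d$,
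\[
(h*q)(n)\ge q(n)\Big(\sum_{j\le d}h(j)-e^{R/(\eta^2n_0)}\sum_{j>d}|h(j)|\Big)\ge\frac{q(n)}2 ,
\]
by (ii) and $R/(\eta^2n_0)=O(\eta^{-3})$. So $p\ge0$. Since $d+2\eta n_0=n_0$, properties (i) and (ii) also give
\[
\Pr(N\le n_0)\ge\sum_{n\le\eta n_0}q(n)-o(1)\ge\frac{1+c}2-o(1)\ge c .
\]

The component $G_t$ provides a constant $\kappa\in(0,1)$, depending only on $c$, such that
\begin{equation}\label{eq:floor}
p(n)\ge q(n)/2\ge\kappa/t,\qquad n_0\le n\le2t .
\end{equation}
In particular, $\Pr(N\ge t)\ge\kappa$. Also $\max p\le2\max q\le2/(\eta^2n_0)$. Lemma~\ref{lem:cover} therefore applies with $\gamma=2/(\kappa\eta^2n_0)=o(1)$, and $t\gamma/(1-\gamma)=o(\Gamma)$. It remains to cover the means $\lambda=p*x$, over all inputs $x$, with $\log|\mathcal N|\le(1+o(1))\Gamma$ and $\mathcal E=o(\Gamma)$.

{\em Step 2: blocks.}
Divide the session into $\nu=\lceil t/B\rceil$ blocks of length $B=\lceil n_0/\eta^2\rceil$, the last possibly shorter. Then
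\[
\nu=\Omega(\eta^{-8}),\qquad \nu B\sim t,\qquad m/\nu\le2e^L/\eta^2 .
\]
Let $x_j$ be the part of the input in block $j$, and $m_j$ its number of molecules. Put $S_j=m_1+\cdots+m_j$, with $S_j=0$ for $j\le0$, and define
\[
w_j=1+S_{j-2}/\nu,\qquad \zeta_j=1+m_j/\sqrt{w_j}.
\]
For a slot $n$ in block $j$, let $\sigma(n)=w_j/B$. The sequence $\sigma$ is nondecreasing. By (\ref{eq:floor}), $\lambda(n)\ge\kappa S_{j-2}/t$, and so
\begin{equation}\label{eq:sigma}
\lambda(n)+1/B\ge\kappa\sigma(n).
\end{equation}
Thus earlier molecules supply a noise floor, and $\zeta_j$ measures the amplitude of block $j$ relative to that noise.

Call block $j$ {\em good} if $\log\zeta_j\le(\frac12+2\eta)L$, and {\em bad} otherwise. We claim that, for every input,
\begin{equation}\label{eq:bad}
\sum_{j\text{ bad}}\zeta_j^{2/L}=O(\nu\eta^{7/2}).
\end{equation}
Indeed, $\zeta_j\le\zeta_j'\zeta_j''$, where $\zeta_j'=1+m_j/\sqrt{w_{j+2}}$ and $\zeta_j''=\sqrt{w_{j+2}/w_j}\ge1$. Using $\sum_{j:m_j>0}m_j/\sqrt{S_j}\le2\sqrt m$ for the first sum below, and telescoping the second, we get
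\[
\frac1\nu\sum_j\zeta_j'\le1+2\sqrt{m/\nu}=O(e^{L/2}/\eta),\qquad
\sum_j\log\zeta_j''\le\log(1+m/\nu)=O(L).
\]
A bad block has $\log\zeta_j'>(\frac12+\eta)L$ or $\log\zeta_j''>\eta L$. By Markov's inequality, the fraction of bad blocks is
\[
O(e^{-\eta L}/\eta)+O(1/(\eta\nu))=O(\eta^7).
\]
Moreover, $(\zeta_j'')^{4/L}=O(1)$ for each $j$, and Jensen's inequality gives $\nu^{-1}\sum_j(\zeta_j')^{4/L}=O(1)$. The Cauchy--Schwarz inequality now gives (\ref{eq:bad}).

{\em Step 3: quantization.}
We describe the input approximately, and count the descriptions. First record $m_1,\ldots,m_\nu$ exactly. This costs $\log\binom{m+\nu}{\nu}=O(\nu L)=o(\Gamma)$ nats, and determines all $w_j$ and $\zeta_j$.

The signal $v_j=h*\beta*x_j$ is supported in a window of $M=B+R+\lfloor\eta n_0\rfloor$ slots that starts with block $j$. Here $M\sim B$ and $MW\to\infty$. On this window, $v_j$ is determined by its transform at the $M$ frequencies $\theta\in(2\pi/M)\mathbb Z\cap(-\pi,\pi]$, and
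\[
|\hat v_j(\theta)|\le m_j|\hat h(\theta)\hat\beta(\theta)|\le2m_j .
\]
Choose the cutoff
\[
\theta_j=\begin{cases}(1+\sqrt\eta)W,&j\text{ good},\\ W_1\zeta_j^{1/J},&j\text{ bad}.\end{cases}
\]
Set the coefficients with $|\theta|>\theta_j$ to zero. Round the real and imaginary parts of the other coefficients toward zero, to multiples of $\sqrt{w_j}$. This gives a real signal $\tilde v_j$ on the same window.

By conjugate symmetry, $\tilde v_j$ is specified by $K_j\le M\theta_j/\pi+1$ real numbers, each with at most $4\zeta_j$ possible values. The good blocks therefore cost at most
\[
\nu\Big(\frac{M(1+\sqrt\eta)W}{\pi}+1\Big)\Big(\big(\tfrac12+2\eta\big)L+\log4\Big)\sim\frac{tWL}{2\pi}\sim\Gamma .
\]
Since $\log\zeta_j\le L\zeta_j^{1/L}$, a bad block costs $O(MWL\eta^{-1}\zeta_j^{2/L})$. By (\ref{eq:bad}), the bad blocks cost $o(\Gamma)$ together. These estimates are uniform in $(m_j)$, so there are at most $e^{(1+o(1))\Gamma}$ descriptions.

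{\em Step 4: the error.}
Let $e_j=v_j-\tilde v_j$. By Parseval's identity,
\[
\frac{M\|e_j\|^2}{w_j}\le2K_j+\sum_{|\theta|>\theta_j}\zeta_j^2|\hat h(\theta)\hat\beta(\theta)|^2 ,
\]
where the sum is over the frequency grid. For a good block, (iii) and (\ref{eq:beta}) bound each summand by $\min\{1,(W_1/\theta)^2\}$. The right side is then $O(MW_1)$. For a bad block, (\ref{eq:beta}) bounds each summand by $4(\theta_j/\theta)^2$, and the right side is $O(M\theta_j)$. Using (\ref{eq:bad}) and $1/\eta=o(L)$,
\[
\mathcal E_0:=\sum_j\frac{M\|e_j\|^2}{w_j}=O(tW/\eta)=o(\Gamma).
\]

Let $e=\sum_je_j$ and $\tilde\lambda=q*\sum_j\tilde v_j$, so that $\lambda-\tilde\lambda=q*e$. In what follows, $n$ ranges over the session. Each slot lies in at most two windows, and $\sigma(n)\ge w_j/B$ in window $j$. Hence $\sum_ne(n)^2/\sigma(n)\le2\mathcal E_0$. Since $q$ is a causal probability distribution and $\sigma$ is nondecreasing,
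\[
\sum_n\frac{(q*e)(n)^2}{\sigma(n)}\le\sum_n\sum_{l=0}^nq(l)\frac{e(n-l)^2}{\sigma(n-l)}\le2\mathcal E_0 .
\]
Finally, put $\lambda'=\max(\tilde\lambda+1/B,\kappa\sigma)$. This positive vector depends only on the description. By (\ref{eq:sigma}), $|\lambda'-\lambda|\le|\tilde\lambda-\lambda|+1/B$ in every slot. Since $\sigma\ge1/B$,
\[
\chi(\lambda,\lambda')\le\frac2\kappa\Big(2\mathcal E_0+\frac tB\Big)=o(\Gamma).
\]
Lemma~\ref{lem:cover} now gives $C_p(m,t)\le(1+o(1))\Gamma$.
\end{IEEEproof}

\begin{theorem}\label{thm:arctan}
Fix $c\in(0,1)$, and let $m,t,n_0$ be positive integers. If $L=\log(mn_0/t)\to\infty$ and $t/n_0\to\infty$, then
\[
\inf_{p\text{ admissible}}C_p(m,t)=(1+o(1))\,\frac{tL}{\pi}\arctan\frac{L}{2\pi n_0}.
\]
\end{theorem}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
\end{IEEEproof}

\section{Scaling in continuous time}
\label{sec:continuous}

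When $n_0\gg L$, the leading term in Theorem~\ref{thm:arctan} no longer depends on the slot length, and it is quadratic in $L$. The distribution that attains it is tuned to the number of molecules. We now remove the slots, fix both the window $T$ and the delay distribution, and let $m$ grow. A single distribution must then attenuate every frequency scale with one finite allowance of delay. This leads to a convergence condition.

\begin{lemma}\label{lem:serieslower}
If $N\ge0$ and $\Pr(N<T)>0$, then
\[
\sum_{k\ge1}\frac{k}{\bar C_N(2^k,T)}<\infty .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:series}.
\end{IEEEproof}

The matching example uses Ingham's infinite convolution of uniform distributions \cite{Ing}.

\begin{lemma}\label{lem:seriesupper}
Let $g$ be positive and nondecreasing on the positive integers, with $\sum_{k\ge1}k/g(2^k)<\infty$. For every $n_0\in(0,T)$ and $c\in(0,1)$, there is a delay $N\ge0$ with $\Pr(N\le n_0)\ge c$ and $\bar C_N(m,T)=O(g(m))$.
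\end{lemma}
\begin{IEEEproof}
Rescale so that $T=1$. For $k\ge1$, put
\[
a_k=\epsilon\sum_{j\ge\lfloor k/2\rfloor}\frac1{g(2^j)} .
\]
This sequence is nonincreasing and summable, and $a_k\ge\epsilon k/(2g(2^{k-1}))$. Choose $\epsilon>0$ so that $\sum_ka_k\le n_0$. Let $f$ be the density of $\sum_ka_kU_k$, where the $U_k$ are independent and uniform on $[0,1]$. Then $f\le1/a_1$ and, for every $k$,
\[
|\hat f(\omega)|\le\Big(\frac{2}{a_k|\omega|}\Big)^k .
\]
Let $N$ be drawn from $f$ with probability $c$, and let $N=1$ otherwise.

Suppose $2^{k-1}<m\le2^k$, and let $K=\lceil2/a_k\rceil$. For release times $\tau_j$, the function $\lambda(u)=c\sum_jf(u-\tau_j)$ is supported in $[0,2]$, and it is the mean arrival density on $[0,1)$. Its Fourier coefficients on $[0,2]$ satisfy $|\hat\lambda(\pi n)|\le m$ for all integers $n$, and
\[
|\hat\lambda(\pi n)|\le\Big(\frac4{\pi a_k|n|}\Big)^k\le\frac K{|n|},\qquad |n|>K .
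\]
Discard the coefficients with $|n|>K$. Round the real and imaginary parts of the others toward zero, to integers. The resulting real function $\tilde\lambda$ is one of at most $(2m+1)^{2K+1}$ possibilities, and Parseval's identity gives $\int_0^2(\lambda-\tilde\lambda)^2=O(K)$. Hence $\lambda'=1+\max(\tilde\lambda,0)$ satisfies
\[
\int_0^1\frac{(\lambda-\lambda')^2}{\lambda'}=O(K).
\]

Count the arrivals in $t$ equal subintervals of $[0,1)$. By the Cauchy--Schwarz inequality, the vectors of integrals of $\lambda$ and $\lambda'$ over these subintervals have $\chi=O(K)$. For large $t$, Lemma~\ref{lem:cover} applies with $\gamma=c/((1-c)a_1t)$. It bounds the information in the counts by $O(kK)$, uniformly in $t$.

As $t$ increases through the powers of two, the counts generate the whole output. Mutual information is continuous along increasing $\sigma$-fields \cite[Ch.~4]{PolWu}. Therefore
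\[
\bar C_N(m,1)=O(k/a_k)=O(g(2^{k-1}))=O(g(m)).
\]
\end{IEEEproof}

\begin{theorem}\label{thm:series}
Fix $T>0$, and let $g$ be positive and nondecreasing on the positive integers. There is a delay $N\ge0$ with $\Pr(N<T)>0$ and $\bar C_N(m,T)=O(g(m))$ if and only if
\[
\sum_{k\ge1}\frac{k}{g(2^k)}<\infty .
\]
\end{theorem}
\begin{IEEEproof}
Necessity is Lemma~\ref{lem:serieslower}, and sufficiency is Lemma~\ref{lem:seriesupper}.
\end{IEEEproof}

\begin{corollary}
Fix $T>0$, and consider delays $N\ge0$ with $\Pr(N<T)>0$.
\begin{enumerate}
\item[(a)] Every such delay has $\bar C_N(m,T)/\log^2m\to\infty$.
\item[(b)] If $G$ is positive and $G(m)/\log^2m$ is unbounded as $m\to\infty$, then $\bar C_N(m,T)=\Omega(G(m))$ fails for some such delay.
\item[(c)] Some such delay has $\bar C_N(m,T)=O(\log^2m\,(\log\log m)^s)$ if and only if $s>1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Capacity is nondecreasing in $m$. Hence the terms with indices in $[k/2,k]$ in Lemma~\ref{lem:serieslower} sum to at least $k^2/(4\bar C_N(2^k,T))$. These sums tend to zero, which gives (a).

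For (b), choose $2\le m_1<m_2<\cdots$ with $G(m_j)\ge j^3\log^2m_j$, and put $m_0=0$. Let $g(m)=j^2\log^2m_j$ for $m_{j-1}<m\le m_j$. This range contributes $O(j^{-2})$ to the series in Theorem~\ref{thm:series}. So some delay has $\bar C_N(m_j,T)=O(G(m_j)/j)$.

Part (c) holds because $\sum_{k\ge2}1/(k\log^sk)$ converges exactly when $s>1$.
\end{IEEEproof}

\appendix

\subsection{Proof of Lemma~\ref{lem:spectral}}
\label{apx:spectral}

Let $X=(X_0,\ldots,X_{t-1})$ have independent entries uniform on $\{0,\ldots,K-1\}$. Their mean is $\bar x=(K-1)/2$ and their variance is $\sigma^2=(K^2-1)/12=\rho\bar x$. Release each of the $X_j$ molecules at an independent uniform time in $[j,j+1)$.

If $N$ is integer valued, the fractional parts of the arrival times are independent and uniform, given $X$ and the slot counts. A slotted receiver can then simulate them. It therefore suffices to bound the information about $X$ in the continuous-time output.

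{\em Reduction to a determinant.}
A molecule from slot $j$ has arrival density $f(u-j)$, where $f(u)=\Pr(u-1<N\le u)$. Define $(Ax)(u)=\sum_jx_jf(u-j)$. Since $\int f=1$ and $\sum_{j\in\mathbb Z}f(u-j)=1$, the Cauchy--Schwarz inequality gives $\|Ax\|\le\|x\|$. Thus the $t\times t$ matrix
\[
G_{jl}=\int_0^tf(u-j)f(u-l)\,du
\]
satisfies $0\preceq G\preceq I$.

Let $V_j$ be the sum of $f(u-j)$ over the observed arrival times $u$. Then $E[V|X]=GX$, so $V-GX$ is uncorrelated with $X$. By independence of the molecules, every vector $a$ satisfies
\[
E\big[\mathrm{Var}(a^{\sf T}V\mid X)\big]\le E\int_0^t(Aa)^2(AX)\,du\le\bar x\,a^{\sf T}Ga .
\]
Estimate $X-E[X]$ by $\rho(I+\rho G)^{-1}(V-E[V])$. The error is
\[
(I+\rho G)^{-1}\big(X-E[X]-\rho(V-GX)\big),
\]
and its covariance is at most $\Sigma:=\sigma^2(I+\rho G)^{-1}$. Note that $\Sigma\succeq\frac{\sigma^2}{1+\rho}I\succeq\frac16I$ for $K\ge2$.

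Add to $X$ an independent vector uniform on a unit cube. The conditional differential entropy of the sum, given $V$, equals $H(X|V)$. The Gaussian maximum-entropy bound therefore gives
\[
H(X|V)\le\tfrac12\log\det\big(2\pi e(\Sigma+I/12)\big)\le\tfrac12\log\det(3\pi e\Sigma).
\]
Since $H(X)=t\log K$ and $3\pi e\sigma^2\le eK^2$,
\begin{equation}\label{eq:det}
I(X;V)\ge\tfrac12\log\det(I+\rho G)-t/2 .
\end{equation}

{\em Bounding the determinant.}
Taking successive Schur complements, and using causality and shift invariance, we have $\det(I+\rho G)=\prod_{n=1}^tQ_n$, where
\[
Q_n=\min_{x\in\mathbb R^n,\ x_0=1}\Big(\|x\|^2+\rho\int_0^n(Ax)^2du\Big)\ge1 .
\]
Fix $n\ge\ell$ and a minimizer $x$. Since $\rho e^{-2yn}\le1$,
\begin{equation}\label{eq:damp}
\rho\int_0^\infty e^{-2yu}(Ax)^2du\le\rho\int_0^n(Ax)^2du+\|Ax\|^2\le Q_n .
\end{equation}
Put $F(s)=\sum_jx_je^{-js}$. The Laplace transform of $Ax$ is $F(s)\varphi(s)(1-e^{-s})/s$. For $s=y+i\theta$ with $|\theta|\le\pi$,
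\[
|1-e^{-s}|\ge\max\{1-e^{-y},|\sin(\theta/2)|\}\ge\max\Big\{\frac y{1+y},\frac{|\theta|}\pi\Big\},
\]
so $|s|\le(5+y)|1-e^{-s}|$. Parseval's identity for $F$ and Plancherel's identity in (\ref{eq:damp}) now give
\[
\frac1{2\pi}\int_{-\pi}^{\pi}|F(s)|^2\big(1+\rho|\varphi(s)|^2\big)d\theta\le\|x\|^2+(5+y)^2Q_n\le2(5+y)^2Q_n .
\]
Since $F$ is a polynomial in $e^{-s}$ with constant term $1$, Jensen's formula gives $\int_{-\pi}^\pi\log|F(s)|\,d\theta\ge0$. By concavity of the logarithm,
\[
\log Q_n\ge\frac1{2\pi}\int_{-\pi}^\pi\log\big(1+\rho|\varphi(s)|^2\big)d\theta-\log\big(2(5+y)^2\big).
\]
Use this in (\ref{eq:det}) for $n>\ell$, and use $Q_n\ge1$ otherwise. The lemma follows because $\sqrt{2e}<3$.

\subsection{Proof of Lemma~\ref{lem:lower}}
\label{apx:lower}

All estimates below are uniform over admissible $p$.

We first reduce to $n_0=O(L^{3/2})$. If $n_0>L^{3/2}$, merge the slots into groups of $b=\lceil n_0/L^{3/2}\rceil$. Release molecules only at the start of a group, and count arrivals by group. This gives the same model with $\lfloor t/b\rfloor$ slots and delay $\lfloor N/b\rfloor$, which is admissible with $\lfloor n_0/b\rfloor=\Theta(L^{3/2})$ in place of $n_0$. The ratio $t/n_0$ changes by a factor $1+o(1)$, and $L$ changes by $o(1)$. Both before and after merging, $\Gamma\sim tL^2/(2\pi^2n_0)$.

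We may thus assume $n_0=O(L^{3/2})$. Then $\Gamma=\Omega(t\sqrt L)$, so terms of order $t\log L$ are negligible.

Apply Lemma~\ref{lem:spectral} with
\[
K=\lfloor m/t\rfloor+1,\qquad \ell=\lceil\sqrt{tn_0}\rceil,\qquad y=\frac{\Lambda}{2\ell},
\]
where $\Lambda:=\log(1+\rho)=L+O(\log L)$. The function $u(\theta)=\log(1+\rho|\varphi(y+i\theta)|^2)$ takes values in $[0,\Lambda]$. Define $w\in(0,\pi]$ by $\int_{-\pi}^\pi u\,d\theta=2w\Lambda$. Since $\ell=o(t)$,
\begin{equation}\label{eq:Cw}
C_p(m,t)\ge(1-o(1))\frac{twL}{2\pi}-O(t\log L).
\end{equation}

It remains to bound $w$. Let $v>0$. The function $z\mapsto\sum_np(n)e^{-yn}z^n$ is analytic in a neighbourhood of the closed unit disc. Subharmonicity of its log-modulus, followed by admissibility, gives
\[
\int_{-\pi}^\pi P_v(\theta)\log|\varphi(y+i\theta)|\,d\theta\ge\log\varphi(y+v)\ge\log c-n_0(y+v).
\]
Since $|\varphi|\le1$, we have $\Lambda-u\le-2\log|\varphi|$. Also, $P_v$ decreases with $|\theta|$. Among functions with values in $[0,\Lambda]$ and integral $2w\Lambda$, the integral against $P_v$ is therefore largest for $\Lambda\mathbf 1_{[-w,w]}$. Hence
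\begin{equation}\label{eq:bode}
\Lambda\Psi(v,w)\le\int_{-\pi}^\pi P_v\,(\Lambda-u)\,d\theta\le2\log(1/c)+2n_0(y+v).
\end{equation}

Let
\[
\epsilon=\frac{\log(1/c)+n_0y}{\Lambda}=\frac{\log(1/c)}\Lambda+\frac{n_0}{2\ell}\to0,
\]
and choose $v=\sqrt\epsilon\,\Lambda/n_0$. By (\ref{eq:Psi}) and (\ref{eq:bode}),
\[
\tanh\frac v2\,\cot\frac w2\le\tan\big(\pi(\epsilon+\sqrt\epsilon)\big)=(1+o(1))\pi\sqrt\epsilon .
\]
Since $\coth(v/2)\le1+2/v$, there is a sequence $\delta\to0$, $\delta\ge0$, such that
\[
\cot\frac w2\le x+\delta(1+x),\qquad x:=\frac{2\pi n_0}{L}.
\]
On $[x,\infty)$ the derivative of $\mathrm{arccot}$ has magnitude at most $2/(1+x)^2$, while $\mathrm{arccot}\,x\ge1/(1+x)$. Therefore
\[
\frac w2\ge(1-2\delta)\,\mathrm{arccot}\,x=(1-o(1))\arctan\frac L{2\pi n_0}.
\]
Substituting in (\ref{eq:Cw}) proves the lemma.

\subsection{Proof of Lemma~\ref{lem:serieslower}}
\label{apx:series}

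Each term of the series is finite, since releasing either one molecule or none at time $0$ conveys positive information. Subtract the essential infimum of $N$ from both $N$ and $T$, and rescale so that $T=1$. Any scheme for the new channel can be used on the original one. Now $\Pr(N<\epsilon)>0$ for every $\epsilon>0$, so $-\log\varphi(y)=o(y)$ as $y\to\infty$ along the real axis.

We use the canonical factorization of bounded analytic functions in a half-plane \cite[Ch.~11]{Duren}, in the following form. If $\varphi$ is analytic, not identically zero, and bounded by $1$ on $\re s>0$, then
\[
U(s):=-\log|\varphi(s)|=a\,\re s+\int\mathcal K(s,z)\,d\mu(z).
\]
Here $a\ge0$, the measure $\mu$ on $\re z\ge0$ is nonnegative with $\int(1+|z|^2)^{-1}d\mu<\infty$, and
\[
\mathcal K(s,z)=\begin{cases}
\dfrac1{4\,\re z}\log\Big(1+\dfrac{4\,\re s\,\re z}{|s-z|^2}\Big),&\re z>0,\\[2ex]
\dfrac{\re s}{|s-z|^2},&\re z=0 .
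\end{cases}
\]
In the open half-plane, $\mu$ places mass $2\,\re z$ at each zero of $\varphi$, counted with multiplicity. On the boundary, it represents the outer and singular factors. In our case $a=0$, because $U(y)=o(y)$.

The kernel satisfies $0\le\mathcal K(s,z)\le\re s/|s-z|^2$. Its integral over the line $\re s=y$ is $\pi\min(y,\re z)/\re z$ if $\re z>0$, and $\pi$ if $\re z=0$, so it is at most $\pi$. Define
\[
M(t)=\mu\{|z|\le4\pi t\}/t .
\]
Let $0<y\le t$. Use the integral bound for $|z|\le4\pi t$. For $|z|>4\pi t$, use the pointwise bound, noting that $|y+i\omega-z|\ge|z|/2$ when $|\omega|\le\pi t$. This gives
\begin{equation}\label{eq:avgU}
\frac1{2\pi t}\int_{-\pi t}^{\pi t}U(y+i\omega)\,d\omega\le\frac{M(t)}2+4y\int_{|z|>4\pi t}\frac{d\mu(z)}{|z|^2}.
\end{equation}
The last integral tends to zero as $t\to\infty$. Summing a geometric series under the integral also gives
\begin{equation}\label{eq:sumM}
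\sum_{j\ge0}\frac{M(2^j)}{2^j}=O\Big(\int\frac{d\mu(z)}{1+|z|^2}\Big)<\infty .
\end{equation}

Let $n$ and $t$ be powers of two with $2\le n\le t\le2^n$. Stretch time by the factor $t$, and apply Lemma~\ref{lem:spectral} to the delay $tN$, whose Laplace transform is $\varphi(ts)$. Take $m=4^n$, $K=2^n$, $\ell=t/2$ and damping parameter $n/t$. Use $\log(1+\rho|\varphi|^2)\ge\log\rho-2U$, and then (\ref{eq:avgU}) with $y=n$. Uniformly in $t$,
\[
\bar C_N(4^n,1)\ge\frac t4\big(n\log2-M(t)-o(n)\big).
\]
For large $n$, it follows that
\begin{equation}\label{eq:tn}
\bar C_N(4^n,1)\ge\frac{tn}{25}\qquad\text{whenever }M(t)\le\frac n2 .
\end{equation}

By (\ref{eq:sumM}), the choice $t=n$ satisfies this condition for large $n$. Let $t(n)$ be the largest power of two in $[n,2^n]$ that satisfies it. Then either $t(n)=2^n$, or $n<2M(2t(n))$.

Consider the sum of $n/t(n)$ over large powers of two $n$. The terms with $t(n)=2^n$ have a finite sum. Among the other terms, those with a given value $t(n)=t$ contribute at most $4M(2t)/t$, by a geometric series. These contributions are summable over $t$ by (\ref{eq:sumM}). Hence $\sum_nn/t(n)<\infty$.

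Finally, monotonicity of capacity and (\ref{eq:tn}) give
\[
\sum_{2n\le k<4n}\frac k{\bar C_N(2^k,1)}\le\frac{8n^2}{\bar C_N(4^n,1)}\le\frac{200\,n}{t(n)} .
\]
Summing over large powers of two $n$ completes the proof.

\begin{thebibliography}{99}

\bibitem{EC} A. W. Eckford and C.-B. Chae, ``Scaling laws for molecular communication,'' arXiv:1404.0346, 2014.

\bibitem{Eck07} A. W. Eckford, ``Nanoscale communication with Brownian motion,'' arXiv:cs/0703034, 2007.

\bibitem{RM} C. Rose and I. S. Mian, ``Inscribed matter communication,'' Parts I and II, arXiv:1606.05023 and arXiv:1606.05036, 2016.

\bibitem{FMEG} N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, ``Capacity limits of diffusion-based molecular timing channels,'' arXiv:1602.07757, 2016.

\bibitem{Mak} A. Makur, ``Coding theorems for noisy permutation channels,'' arXiv:2007.07507, 2020.

\bibitem{TP} J. Tang and Y. Polyanskiy, ``Capacity of noisy permutation channels,'' arXiv:2111.00559, 2021.

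\bibitem{GSW} Y. Gerzon, I. Shomorony, and N. Weinberger, ``On the capacity of noisy frequency-based channels,'' arXiv:2601.10329, 2026.

\bibitem{PW} R. E. A. C. Paley and N. Wiener, {\em Fourier Transforms in the Complex Domain}. American Mathematical Society, 1934.

\bibitem{Bode} H. W. Bode, {\em Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{SOW} S. Shamai, L. H. Ozarow, and A. D. Wyner, ``Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs,'' {\em IEEE Trans. Inf. Theory}, vol.~37, no.~6, 1991.

\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.

\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' {\em Ann. Statist.}, vol.~27, no.~5, 1999.

\bibitem{KHJ} I. Kontoyiannis, P. Harremo\"es, and O. Johnson, ``Entropy and the law of small numbers,'' {\em IEEE Trans. Inf. Theory}, vol.~51, no.~2, 2005; arXiv:math/0211020.

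\bibitem{Ing} A. E. Ingham, ``A note on Fourier transforms,'' {\em J. London Math. Soc.}, vol.~9, 1934.

\bibitem{PolWu} Y. Polyanskiy and Y. Wu, {\em Information Theory: From Coding to Learning}. Cambridge University Press, 2024.

\bibitem{Duren} P. L. Duren, {\em Theory of $H^p$ Spaces}. Academic Press, 1970.

\end{thebibliography}

\end{document}
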